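\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Supp}{\mathrm{Supp}}

\title{Short proofs for multi-marginal transport plans concentrated on several graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two general theorems in the paper of Moameni and Pass on multi-marginal transport plans concentrated on several graphs. The first says that, under the $m$-twist or the generalized twist condition on splitting sets, optimal plans lie on at most $m$, or on countably many, graphs. We prove it by listing the points of each fibre in increasing order, without assuming that the first marginal is non-atomic. The second is a criterion for a plan on several graphs to be extremal. We prove it by integrating the difference of two plans against an explicit function which has the same sign as that difference. This also gives uniqueness, under weaker hypotheses and for countably many graphs.
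\end{abstract}

\section{Introduction}

Let $\mu_1,\dots,\mu_n$ be Borel probability measures on smooth manifolds $X_1,\dots,X_n$, and write $\Pi(\mu_1,\dots,\mu_n)$ for the convex set of probability measures on the product with these marginals. For a Borel cost $c:X_1\times\dots\times X_n\to\R$, the multi-marginal Monge-Kantorovich problem is
\[
\inf\Big\{\int c\,d\gamma;\ \gamma\in\Pi(\mu_1,\dots,\mu_n)\Big\}.\qquad\qquad (MK)
\]
Kim and Pass \cite{KP} showed that a twist condition on splitting sets forces the solution onto a single graph over $X_1$. The paper \cite{MP} of Moameni and Pass concerns solutions which need several graphs, and it contains two general theorems about them. The \emph{structure theorem} \cite[Theorem 3.1]{MP} bounds the number of graphs. The \emph{extremality theorem} \cite[Theorem 4.1]{MP} gives conditions on the graphs under which every plan they carry is an extremal point of $\Pi(\mu_1,\mu_2,\mu_3)$. The aim of this note is to simplify the proofs of both.

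The structure theorem is due to Moameni \cite{Moa,Moa2}, and \cite{MP} refers to \cite{Moa2} for the proof. That proof uses a measure isomorphism between $\mu_1$ and the optimal plan, a description of extremal preimage measures by measurable sections, a Choquet representation, and an exhaustion by sections. We keep only its first order condition, which shows that the plan lives on a set with finite fibres. The graphs are then the first point of each fibre, the second point, and so on. That such an enumeration can be made measurable is classical, being a case of the Lusin-Novikov theorem \cite[Theorem 18.10]{Kec}. We do not use that theorem, nor any selection or disintegration theorem: inner regularity and the Radon-Nikodym theorem suffice.

The extremality theorem belongs to a line of work on unions of graphs and antigraphs \cite{HW,AKM,Moa3,MR}. It is proved in \cite{MP} by applying a two marginal criterion from \cite{Moa3} twice, the second time with a newly constructed auxiliary function, and combining the two conclusions; see \cite{AM} for further reductions of this kind. The shortest related argument we know is the recent two marginal proof of Moameni and Temgoua \cite[proof of Theorem 1.4]{MT}. They split the difference of two plans into a graph part and an antigraph part, and eliminate one part from the marginal equations. They then pass to total variations, compare masses to obtain an invariant measure for a composed map, and finally integrate a function which increases along its orbits.

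Like them, we consider the difference $\sigma$ of two plans. However, we simply write down a function $\varphi(x_2)+\psi(x_3)$ which has the sign of $\sigma$, and observe that its integral against $\sigma$ is zero. No elimination, invariant measure or reduction to two marginals is needed. Testing against such sums is in the spirit of Douglas \cite{Do} and Lindenstrauss \cite{Li}. The way the signs are chosen is borrowed from the classical proof that a diagonally dominant matrix is invertible (see \cite{Ta}).

Section 2 fixes the terminology. Section 3 treats the structure theorem and Section 4 the extremality theorem; the latter section can be read on its own.

\section{Definitions and preliminaries}

Manifolds are second countable and have no boundary. A measure is \emph{concentrated} on a set if the complement of that set lies in a Borel null set. We write $D_1(c)$ for the set of points where $c$ is differentiable in $x_1$. The following notions are those of \cite{KP,Moa2,MP}.

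\begin{definition}\label{split}
A set $S\subset X_1\times\dots\times X_n$ is a \emph{splitting set} if there are Borel functions $u_i:X_i\to[-\infty,\infty)$ with
\begin{equation}\label{ineq}
\sum_{i=1}^n u_i(x_i)\le c(x_1,\dots,x_n)\quad\text{everywhere, with equality on }S.
\end{equation}
A tuple of functions $(u_1,\dots,u_n)$ is \emph{conjugate} if, for every $i$ and every $x_i$,
\begin{equation}\label{conj}
u_i(x_i)=\inf_{x_j,\ j\ne i}\Big\{c(x_1,\dots,x_n)-\sum_{j\ne i}u_j(x_j)\Big\}.
\end{equation}
\end{definition}

\begin{definition}
The cost is \emph{$m$-twisted on splitting sets} if, for every splitting set $S$, every $x\in X_1$ and every $p\in T_x^*X_1$, the set
\[
\big\{y\in X_2\times\dots\times X_n;\ (x,y)\in S\cap D_1(c),\ D_{x_1}c(x,y)=p\big\}
\]
has at most $m$ elements. It satisfies the \emph{generalized twist condition on splitting sets} if all these sets are finite.
\end{definition}

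As in \cite{Moa2,MP}, we work in the setting of Kantorovich duality, where every optimal plan is concentrated on a splitting set. By Kellerer \cite{Ke} this holds, for instance, for every bounded Borel cost. Remark \ref{finite} explains why it is enough to know that the optimal cost is finite.

We shall need the standard fact that splitting functions can be made conjugate.

\begin{lemma}\label{sweep}
If functions $u_i:X_i\to[-\infty,\infty)$ satisfy \eqref{ineq} and $S\neq\emptyset$, then some conjugate tuple of such functions satisfies \eqref{ineq} too.
\end{lemma}

\textbf{Proof.} For $i=1,\dots,n$ in turn, replace $u_i$ by the right hand side of \eqref{conj}. This is less than $+\infty$, as we see by taking the $x_j$ from a point of $S$. Each replacement can only increase $u_i$, and it preserves the inequality in \eqref{ineq}; hence it preserves equality on $S$. At the end, ``$\le$'' holds in \eqref{conj} by \eqref{ineq}, and ``$\ge$'' holds because the other functions have not decreased since $u_i$ was replaced. \hfill$\square$

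\section{Solutions on several graphs}

Here is the structure theorem, with the non-atomicity assumption on $\mu_1$ removed.

\begin{theorem}\label{main}
Suppose that the first member of every conjugate tuple, unless it is identically infinite, is differentiable at $\mu_1$-almost every point where it is finite. Let $\gamma$ be an optimal plan for $(MK)$ with $\Supp(\gamma)\subset D_1(c)$. If $c$ is $m$-twisted on splitting sets, there are $k\le m$, Borel maps $G_i:X_1\to X_2\times\dots\times X_n$ and Borel functions $\alpha_i\ge0$ on $X_1$ such that
\begin{equation}\label{rep}
\gamma=\sum_{i=1}^k(\Id\times G_i)_\#(\alpha_i\mu_1),\qquad \sum_{i=1}^k\alpha_i=1\quad\mu_1\text{-a.e.}
\end{equation}
If instead $c$ satisfies the generalized twist condition on splitting sets, then \eqref{rep} holds with some $k\in\N\cup\{\infty\}$.
\end{theorem}

\textbf{Proof.} Put $X=X_1$ and $Y=X_2\times\dots\times X_n$.

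\medskip
{\it Step 1. The fibres are finite.} Let $S$ be a splitting set on which $\gamma$ is concentrated, and take $(u_1,\dots,u_n)$ from Lemma \ref{sweep}. Since $u_1(x)$ is finite whenever $(x,y)\in S$, the plan is concentrated on the set of $(x,y)\in S\cap D_1(c)$ for which $u_1$ is differentiable at $x$. By inner regularity, this set has an $F_\sigma$ subset $\Gamma$ with $\gamma(\Gamma)=1$. If $(x,y)\in\Gamma$, then $c(\cdot,y)-u_1$ has a minimum at $x$ by \eqref{ineq}, so
\[
D_{x_1}c(x,y)=Du_1(x).
\]
Thus every fibre $\Gamma_x=\{y;\ (x,y)\in\Gamma\}$ is finite, and it has at most $m$ points in the $m$-twisted case. Let $k=\sup_x\#\Gamma_x$.

\medskip
{\it Step 2. Listing the fibres.} Fix a metric $d$ and a dense sequence $(q_l)$ in $Y$. Write $y\prec y'$ if $d(y,q_l)<d(y',q_l)$ for the first $l$ at which these numbers differ. This is a total order, and $\{(y,y');\ y\prec y'\}$ is an $F_\sigma$ set. Hence the sets
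\[
Z_N=\big\{(x,y_1,\dots,y_N);\ y_1,\dots,y_N\in\Gamma_x,\ y_1\prec\dots\prec y_N\big\}
\]
are $F_\sigma$. Since manifolds are $\sigma$-compact, the projection $\pi$ onto $X$ sends $F_\sigma$ sets to $\sigma$-compact sets. In particular $E_N=\pi(Z_N)=\{x;\ \#\Gamma_x\ge N\}$ is Borel. For $x\in E_i$ let $G_i(x)$ be the $i$-th point of $\Gamma_x$, and let $G_i$ be constant off $E_i$. This map is Borel, because for closed $F\subset Y$,
\[
E_i\cap G_i^{-1}(F)=\bigcup_{N\ge i}\Big(\pi\big(Z_N\cap\{y_i\in F\}\big)\setminus E_{N+1}\Big).
\]

{\it Step 3. The weights.} The Borel sets $\Gamma_i=\{(x,G_i(x));\ x\in E_i\}$, $i\le k$, partition $\Gamma$. The first marginal of $\gamma|_{\Gamma_i}$ is at most $\mu_1$, so it equals $\alpha_i\mu_1$ for a Borel density $\alpha_i\geq 0$. As $y=G_i(x)$ on $\Gamma_i$, we have $\gamma|_{\Gamma_i}=(\Id\times G_i)_\#(\alpha_i\mu_1)$. Summing over $i$ gives the first identity in \eqref{rep}, and taking first marginals gives the second. \hfill$\square$

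\medskip
In \cite{Moa2}, and in the application to the Coulomb cost in \cite{MP}, one is given splitting functions with $u_1$ differentiable $\mu_1$-almost everywhere. Lemma \ref{sweep} is then unnecessary, and the proof also allows $c$ to take the value $+\infty$. The next two remarks concern the scope of the theorem and are not part of its proof.

\begin{remark}\label{finite}\rm
The theorem holds for any real valued Borel cost with $\int|c|\,d\gamma<\infty$, without assuming duality. Indeed, by \cite{BG} such an optimal plan is concentrated on a Borel set $S$ with the property that every finitely supported measure on $S$ is optimal for its own marginals. We now follow \cite[Lemma 2.5]{Gr}. Fix $a\in S$. By linear programming duality, each finite subset of $S$ containing $a$ has splitting functions. We may normalize them by $u_i(a_i)=c(a)/n$, and then
\[
-\infty\le u_i(x_i)\le c(a_1,\dots,x_i,\dots,a_n)-\tfrac{n-1}{n}\,c(a).
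\]
Tychonoff's theorem gives functions, possibly not Borel, which satisfy \eqref{ineq} for the whole of $S$. This is enough for Step 1, where the twist condition need only be applied to countable subsets of $S$. These are splitting sets in the sense of Definition \ref{split}, since the $u_i$ may be set to $-\infty$ off countable sets.
\end{remark}

\begin{remark}\rm
As in \cite{Moa2}, the hypothesis $\Supp(\gamma)\subset D_1(c)$ applies to both assertions. It cannot be dropped from either. Let $\iota:\R^2\to[0,1]$ be a Borel injection and put $c(x,(y,t))=2|x-y|+(x-y)\iota(y,t)$. This cost is $1$-twisted, and it is $3$-Lipschitz in $x$, so the hypothesis on conjugate tuples holds. If $(y,t)$ is uniform on $[0,1]^2$, the law of $(y,(y,t))$ is optimal for its marginals but charges no graph over $x$.
\end{remark}

\section{Uniqueness and extremality}

We turn to the extremality theorem, which we prove in the following stronger form.

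\begin{theorem}\label{uniq}
Let $\mu_1,\mu_2,\mu_3$ be Borel probability measures on Polish spaces $X_1,X_2,X_3$. Let $G_i=(H_i,K_i):X_1\to X_2\times X_3$, $i=1,2,\dots$, be finitely or countably many Borel maps such that:
\begin{enumerate}
\item[(i)] $H_1$ is a bijection;
\item[(ii)] the maps $K_i$, $i\ge2$, are injective and have pairwise disjoint ranges;
\item[(iii)] for some bounded Borel function $\theta:X_3\to\R$,
\[
\theta\big(K_1H_1^{-1}(H_ix)\big)>\theta(K_ix)\qquad\text{for all }x\in X_1\text{ and }i\ge2.
\]
\end{enumerate}
Then at most one $\gamma\in\Pi(\mu_1,\mu_2,\mu_3)$ is concentrated on the union of the graphs of the $G_i$, and such a $\gamma$ is an extremal point of $\Pi(\mu_1,\mu_2,\mu_3)$.
\end{theorem}

In \cite[Theorem 4.1]{MP} the family is finite and every $H_i$ is a bijection. The substitution $x_2=H_ix$ then turns (iii) into the condition $\theta\circ K_1\circ H_1^{-1}>\theta\circ K_i\circ H_i^{-1}$ assumed there, so that theorem is a special case of the one above.

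\subsection{A test function with the right sign}

Besides the Hahn decomposition, we use only the Lusin-Souslin theorem: an injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel range and a Borel inverse \cite[Corollary 15.2]{Kec}. As in \cite{MP,MT}, it serves only to check measurability.

\medskip
\textbf{Proof of Theorem \ref{uniq}.} Let $\Gamma_i$ be the graph of $G_i$ and $\Gamma=\bigcup_i\Gamma_i$. Suppose that $\gamma,\gamma'\in\Pi(\mu_1,\mu_2,\mu_3)$ are concentrated on $\Gamma$. Write $\sigma=\gamma-\gamma'=s\,|\sigma|$, where $s$ is a Borel function with values $\pm1$, and put $w=e^{-\theta}$. By (i) and (ii), the formulas
\[
\varphi(H_1x)=s(x,G_1x)\,w(K_1x),\qquad \psi(K_ix)=s(x,G_ix)\,w(K_ix)\quad(i\ge2),
\]
with $\psi=0$ elsewhere, define bounded Borel functions $\varphi$ on $X_2$ and $\psi$ on $X_3$. At a point $(x_1,x_2,x_3)$ of $\Gamma$ we have
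\[
\begin{array}{ll}
s\,\varphi(x_2)=w(x_3)\ge|\psi(x_3)| &\text{on }\Gamma_1,\\[4pt]
s\,\psi(x_3)=w(x_3)>w(K_1H_1^{-1}x_2)=|\varphi(x_2)|\quad&\text{on }\Gamma_i,\ i\ge2,\text{ by (iii).}
\end{array}
\]
So $s(\varphi+\psi)$ is non-negative on $\Gamma$ and positive on $\Gamma\setminus\Gamma_1$. The marginals of $\sigma$ vanish, so
\[
\int s(\varphi+\psi)\,d|\sigma|=\int\varphi\,d\sigma+\int\psi\,d\sigma=0,
\]
and $|\sigma|$ is therefore concentrated on $\Gamma_1$. There $s\varphi=w>0$, so $\int w\,d|\sigma|=\int\varphi\,d\sigma=0$ gives $\sigma=0$.

Finally, if $\gamma=t\gamma_1+(1-t)\gamma_2$ with $0<t<1$ and $\gamma_1,\gamma_2\in\Pi(\mu_1,\mu_2,\mu_3)$, then $\gamma_1$ and $\gamma_2$ are both concentrated on $\Gamma$, and hence are equal. \hfill$\square$

\begin{remark}\rm
The proof is unchanged if each $G_i$ is defined only on a Borel subset of $X_1$, with $H_1$ mapping its domain bijectively onto $X_2$. It also uses just two of the marginals. It therefore applies as it stands to maps $G_i:X_1\to X_2\times\dots\times X_n$, for any $n\ge3$, whose first two components satisfy (i)--(iii).
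\end{remark}

\begin{thebibliography}{99}

\bibitem{AKM} N. Ahmad, H. K. Kim and R. J. McCann, Optimal transportation, topology and uniqueness. Bull. Math. Sci. 1 (2011), 13--32.

\bibitem{AM} M. A. Ahmadpoor and A. Moameni, Uniqueness of optimal plans for multi-marginal mass transport problems via a reduction argument. arXiv:2305.08650.

\bibitem{BG} M. Beiglb\"ock and C. Griessler, A land of monotone plenty. Ann. Sc. Norm. Super. Pisa Cl. Sci. 19 (2019); arXiv:1404.7054.

\bibitem{Do} R. G. Douglas, On extremal measures and subspace density. Michigan Math. J. 11 (1964), 243--246.

\bibitem{Gr} C. Griessler, $c$-cyclical monotonicity as a sufficient criterion for optimality in the multi-marginal Monge-Kantorovich problem. arXiv:1601.05608.

\bibitem{HW} K. Hestir and S. C. Williams, Supports of doubly stochastic measures. Bernoulli 1 (1995), 217--243.

\bibitem{Kec} A. S. Kechris, Classical Descriptive Set Theory. Springer, 1995.

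\bibitem{Ke} H. G. Kellerer, Duality theorems for marginal problems. Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{KP} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem. SIAM J. Math. Anal. 46 (2014), 1538--1550.

\bibitem{Li} J. Lindenstrauss, A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72 (1965), 379--382.

\bibitem{Moa} A. Moameni, A characterization for solutions of the Monge-Kantorovich mass transport problem. Math. Ann. 365 (2016); arXiv:1403.3103.

\bibitem{Moa2} A. Moameni, Multi-marginal Monge-Kantorovich transport problems: a characterization of solutions. C. R. Math. Acad. Sci. Paris 352 (2014); arXiv:1403.3389.

\bibitem{Moa3} A. Moameni, Supports of extremal doubly stochastic measures. Canad. Math. Bull. 59 (2016).

\bibitem{MP} A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs. ESAIM Control Optim. Calc. Var. 23 (2017); arXiv:1507.05923.

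\bibitem{MR} A. Moameni and L. Rifford, Uniquely minimizing costs for the Kantorovitch problem. Ann. Fac. Sci. Toulouse Math. 29 (2020).

\bibitem{MT} A. Moameni and R. Y. Temgoua, Uniqueness and dual attainment for constrained Monge-Kantorovich problems. arXiv:2612.49579.

\bibitem{Ta} O. Taussky, A recurring theorem on determinants. Amer. Math. Monthly 56 (1949), 672--676.

\end{thebibliography}

\end{document}
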